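\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\En}{\mathbb{E}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\emp}{\widehat{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\ct}{\tilde{c}}
\newcommand{\Zt}{\widetilde{Z}}
\DeclareMathOperator{\sh}{star}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Star Estimator and Offset Rademacher Complexity:\\
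A Short Proof through Reflection and Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Rakhlin and Sridharan bounded the excess square loss of the Star
estimator by an offset Rademacher process, for classes that need be neither
convex nor bounded. We give a short, self-contained proof of their deviation
theorem. The geometry reduces to one reflection and the parallelogram law, and
the probability to one coupling and Markov's inequality. The argument removes
a condition on the sample size and weakens the moment assumptions. The same
coupling gives their bound in expectation with a single contraction step.
\end{abstract}

\section{Introduction}

Fast rates in regression come from the curvature of the square loss. Liang,
Rakhlin and Sridharan \cite{LRS15} expressed this through the offset Rademacher
process
$$h\mapsto \frac1n\sum_{i=1}^n\big[\epsilon_i\xi_ih(X_i)-\ct\,h(X_i)^2\big],$$
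in which the $\epsilon_i$ are random signs and the $\xi_i$ are the residuals of
the best predictor in the class. Their main result \cite[Theorem~4]{LRS15}
bounds the tail of the excess loss of Audibert's Star estimator \cite{Aud07} by
the tail of the supremum of this process. In the spirit of Mendelson
\cite{Men14}, a one-sided isometry condition takes the place of boundedness. A
companion result \cite[Theorem~3]{LRS15} treats bounded problems in expectation.

The original proof has two parts. The first is a geometric inequality, obtained
from a tangent cone, a reduction to a plane and a projection onto a spherical
cap. The second extends the symmetrization of Gin\'e and Zinn \cite{GZ84}. It
compares two auxiliary processes, applies the isometry condition to two samples,
divides the quadratic term between them, and ends with a union bound and two
Chebyshev estimates.

The closest later work is that of Vijaykumar \cite{Vij21}, who extended the
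geometric inequality to general curved losses and improved its constant from
$1/18$ to $1/9$. That proof uses a cone and a path of at most three segments.
The resulting risk bounds compare expectations of convex functions, not tail
probabilities. Kanade, Rebeschini and Va\v{s}kevi\v{c}ius \cite{KRV22} obtained
exponential tails without the isometry condition, but for bounded problems. We
are not aware of an earlier simplification of the deviation theorem itself.

This note shortens both parts. First, we reflect the empirical minimizer through
the Star estimator. This makes the estimator the midpoint of two functions with
equal empirical loss, and the parallelogram law then supplies all the geometry
we need. Second, we redraw each observation whose sign is $-1$. Given the
original sample, it is enough to evaluate the offset process of the new sample
at a single function, and Markov's inequality shows that the value is large with
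probability at least $1/4$. The isometry condition is needed on one sample only,
and the empirical squares need not concentrate.

Both steps draw on familiar ideas. Applying the parallelogram law at the
midpoint of two good predictors is standard in aggregation; see
\cite[Lemma~2.1]{Men15} and the midpoint estimator of \cite{KRV22}. The
resampling is the ghost-sample swap of \cite{GZ84}, written as a coupling. The
contraction step, used only for the bound in expectation, is the usual one
\cite{LT91,MZ03}. All of these are proved below in the form we need.

\section{The Problem and the Estimator}

Let $Z=(Z_1,\ldots,Z_n)$ consist of independent copies $Z_i=(X_i,Y_i)$ of a pair
$(X,Y)$, and let $\F$ be a class of functions. We take $Y$ and each $f(X)$ to be
square integrable. The symbol $\En$ integrates over a fresh pair $(X,Y)$, even
when the integrand depends on the sample. The symbol $\emp$ averages over the
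sample, and $\Ex$ integrates over samples and signs. Put $\|h\|_n^2=\emp h^2$
and $L(f)=\emp(f-Y)^2$.

Write $\sh(\F,g)=\{g+t(f-g):f\in\F,\ t\in[0,1]\}$ and $\sh(\F)=\sh(\F,0)$. The
Star estimator $\fh$ is given by
$$\gh\in\argmin_{f\in\F}L(f),\qquad \fh\in\argmin_{f\in\sh(\F,\gh)}L(f),$$
with ties broken arbitrarily. Let $f^*$ minimize $\En(f-Y)^2$ over $\F$. As in
\cite{LRS15}, we assume that these minimizers exist and that the estimator and
the suprema below are measurable. The excess loss is
$\exc(\fh)=\En(\fh-Y)^2-\En(f^*-Y)^2$. Finally, set
$$\xi=Y-f^*(X),\qquad \hh=\fh-f^*,\qquad \Delta=L(f^*)-L(\fh),\qquad
\cH=\F-f^*+\sh(\F-\F).$$
Then $\Delta\ge0$, and $\cH$ contains $0$ and $\hh$. We write
$\xi_i=Y_i-f^*(X_i)$, and $\epsilon_1,\ldots,\epsilon_n$ denote independent
uniform signs, independent of the data.

\section{A Geometric Decomposition}

Throughout this section the sample is fixed.

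\begin{lemma}[Geometric Decomposition]\label{lem:geom}
There exist $h_1,h_2\in\cH$ such that
\begin{equation}\label{eq:decomp}
\hh=\tfrac14h_1+\tfrac12h_2,\qquad \|h_1\|_n,\ \|h_2\|_n\le4\sqrt\Delta.
\end{equation}
Moreover,
\begin{equation}\label{eq:geom}
c\,\emp\hh^2\le\Delta
\end{equation}
with $c=1/9$ for every class, and with $c=1$ for convex classes.
\end{lemma}

\begin{remark}
Inequality \eqref{eq:geom} is the geometric inequality of \cite{LRS15} at $f^*$,
with the constant of \cite{Vij21}. From now on $c$ is any number in $(0,1/9]$,
or in $(0,1]$ if $\F$ is convex. This covers both values used in \cite{LRS15},
namely $1/18$ and $1$.
\end{remark}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:geom}}]
Write $\fh=\gh+t(f-\gh)$ with $f\in\F$ and $t\in[0,1]$, and let
$g'=\gh+2t(f-\gh)$ be the reflection of $\gh$ through $\fh$. The parabola
$s\mapsto L(\gh+s(f-\gh))$ is no larger at $0$ than at $1$, so its vertex is at
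most $1/2$. Since $t$ minimizes the parabola on $[0,1]$, it is either the vertex
or $0$. In both cases
$$t\le1/2\qquad\text{and}\qquad L(g')=L(\gh).$$
(The parabola degenerates only if $f$ and $\gh$ agree on the sample. It is then
constant, and we may interchange $f$ and $\gh$ to get $t\le1/2$.)

Let $g$ be either $f^*$ or $g'$. Both $\gh$ and $g$ have empirical loss at most
$L(f^*)$, and their midpoint lies in $\sh(\F,\gh)$. By the parallelogram law,
$$\|\gh-g\|_n^2=2L(\gh)+2L(g)-4L\Big(\frac{\gh+g}2\Big)\le4\Delta.$$
Hence \eqref{eq:decomp} holds with
$$h_1=(\gh-f^*)+(\gh-f^*),\qquad h_2=(\gh-f^*)+(g'-\gh),$$
and both functions lie in $\cH$, the second because $2t\le1$. The triangle
inequality now gives $\|\hh\|_n\le3\sqrt\Delta$, which is \eqref{eq:geom} with
$c=1/9$. If $\F$ is convex, then $\fh$ minimizes $L$ on the segment from $\fh$
to $f^*$, so $\Delta-\emp\hh^2=2\,\emp[(\fh-Y)(f^*-\fh)]\ge0$.
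\end{proof}

To pass to the excess loss, apply $\En-\emp$ to
$(\fh-Y)^2-(f^*-Y)^2=\hh^2-2\xi\hh$. This gives the standard identity
\begin{equation}\label{eq:identity}
\exc(\fh)=2(\emp-\En)[\xi\hh]+(\En-\emp)\hh^2-\Delta.
\end{equation}

\begin{corollary}\label{cor:det}
Let $\ct=1/270$, and suppose that the sample satisfies
\begin{equation}\label{eq:iso}
\emp h^2\ge(1-c/4)\,\En h^2\qquad\text{for all }h\in\cH.
\end{equation}
Then there is an $h\in\cH$ for which
$$\tfrac23\,\exc(\fh)\le(\emp-\En)[\xi h]-2\ct\,\big(\emp h^2+2\En h^2\big).$$
\end{corollary}

\begin{proof}
Since $c\le1$, condition \eqref{eq:iso} gives $\En h^2\le(1+c/3)\emp h^2$ on
$\cH$. With \eqref{eq:geom}, this yields $(\En-\emp)\hh^2\le\Delta/3$. Let $h$
be whichever of $h_1,h_2$ has the larger value of $(\emp-\En)[\xi h]$. By
\eqref{eq:decomp} and \eqref{eq:identity},
$$\exc(\fh)\le\tfrac32(\emp-\En)[\xi h]-\tfrac23\Delta.$$
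Multiply by $2/3$ and use
$\emp h^2+2\En h^2\le\frac{11}3\cdot16\Delta\le60\Delta$, together with
$2\ct\cdot60=4/9$.
\end{proof}

\section{Symmetrization by Resampling}

We begin with the bound in expectation, which is \cite[Theorem~3]{LRS15} with
its original constants.

\begin{theorem}\label{thm:exp}
Suppose that $\sup_{f\in\F}|f(X)|\le K$ and $\sup_{f\in\F}|Y-f(X)|\le M$ almost
surely, where $K,M>0$. With $c'=\min\{\frac c{4M},\frac c{4K(2+c)}\}$,
$$\Ex\,\exc(\fh)\le\Big(2M+\frac{K(2+c)}2\Big)\,
\Ex\sup_{h\in\cH}\frac1n\sum_{i=1}^n\big[2\epsilon_ih(X_i)-c'h(X_i)^2\big].$$
\end{theorem}

For unbounded problems we use the same isometry hypothesis as \cite{LRS15}.

\begin{definition}[Lower Isometry Bound]
The class $\cH$ satisfies the lower isometry bound with parameters $\eta$ and
$\delta$ if, for every $n\ge n_0(\cH,\delta,\eta)$, the inequality
$\emp h^2\ge(1-\eta)\En h^2$ holds simultaneously for all $h\in\cH$ with
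probability at least $1-\delta$.
\end{definition}

\begin{theorem}\label{thm:dev}
Suppose that $\cH$ satisfies the lower isometry bound with parameters $c/4$ and
$\delta$, and that $n\ge n_0(\cH,\delta,c/4)$. Suppose also that
$\En[\xi^2h^2]\le\sigma^2\,\En h^2$ for all $h\in\cH$. Then, with $\ct=1/270$
and for every $u>270\,\sigma^2/n$,
$$\Prob\big(\exc(\fh)>4u\big)\le\delta+4\,\Prob\Big(\sup_{h\in\cH}
\frac1n\sum_{i=1}^n\big[\epsilon_i\xi_ih(X_i)-\ct\,h(X_i)^2\big]>u\Big).$$
\end{theorem}

This contains \cite[Theorem~4]{LRS15}. That theorem asserts the same inequality,
with $4\delta$ in place of $\delta$, for some absolute constants $c',\ct>0$ and
under the conditions
$$u>\frac{32\sqrt{AB}}{c'n},\qquad
n>\frac{16(1-c')^2A}{c'^2}\vee n_0(\cH,\delta,c/4),$$
where $A=\sup_{h\in\cH}\En h^4/(\En h^2)^2$ and $B$ bounds $\En\xi^4$. By the
Cauchy--Schwarz inequality we may take $\sigma^2=\sqrt{AB}$, so the assertion
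follows with $c'=1/9$. The lower bound on $n$ in terms of $A$ is not needed, and
the fourth moments may be infinite provided that $\sigma$ is finite.

\begin{remark}
In the arXiv version of \cite{LRS15}, symmetrization produces the terms
$2\epsilon_i\xi_ih(X_i)$, and the factor $2$ is dropped in the last displays of
the proof. Keeping it would turn $4u$ into $8u$. We obtain the stated threshold
$4u$ because the weights in \eqref{eq:decomp} add up to $3/4$, which leaves room
for the fluctuation of the ghost sample.
\end{remark}

Both theorems come from one coupling. Let $Z'$ be a copy of $Z$, independent of
$(Z,\epsilon)$, with empirical mean $\emp'$. Define a new sample by
$$\Zt_i=\begin{cases}Z_i&\text{if }\epsilon_i=+1,\\
Z_i'&\text{if }\epsilon_i=-1.\end{cases}$$

\begin{lemma}[Resampling]\label{lem:couple}
The pair $(\Zt,\epsilon)$ has the same law as $(Z,\epsilon)$. Let $a,b$ be real
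functions of one observation, possibly chosen according to $Z$. Given $(Z,Z')$,
the law of $\frac1n\sum_{i=1}^n[\epsilon_ia(\Zt_i)-b(\Zt_i)]$ is symmetric about
\begin{equation}\label{eq:center}
\tfrac12\big\{(\emp-\emp')a-(\emp+\emp')b\big\}.
\end{equation}
\end{lemma}

\begin{proof}
For each value of $\epsilon$, the $\Zt_i$ are independent copies of $(X,Y)$.
Given $(Z,Z')$, the summands are independent, and the $i$th takes the values
$a(Z_i)-b(Z_i)$ and $-a(Z_i')-b(Z_i')$ with probability $1/2$ each. It is thus
symmetric about the average of these values.
\end{proof}

The appendix completes the two proofs, which can be read independently.

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exp}}]
Put $\psi_\xi(v)=2\xi v-(1+\frac c3)v^2$, and apply Lemma~\ref{lem:couple} with
$a=\psi_\xi(\hh)$ and $b=\frac c3\hh^2$. By \eqref{eq:identity} and
\eqref{eq:geom}, twice the mean of \eqref{eq:center} over $Z'$ is
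$$(\emp-\En)a-(\emp+\En)b=\exc(\fh)+\Delta-\tfrac{2c}3\,\emp\hh^2\ge\exc(\fh).$$
The function $\hh$ belongs to the fixed class $\G=\cH\cap(\conv\F-f^*)$, and
$(\Zt,\epsilon)$ has the law of $(Z,\epsilon)$. Therefore
\begin{equation}\label{eq:sym}
\Ex\,\exc(\fh)\le2\,\Ex\sup_{h\in\G}\frac1n\sum_{i=1}^n
\big[\epsilon_i\psi_{\xi_i}(h(X_i))-\tfrac c3h(X_i)^2\big].
\end{equation}
For $h\in\G$, the value $h(X_i)$ lies in the interval
$\{v:|v|\le2K,\ |\xi_i-v|\le M\}$. On this interval
$|\psi_{\xi_i}'(v)|=|2(\xi_i-v)-\frac{2c}3v|$ is at most $\Lambda=2M+4cK/3$.

Fix the data and all signs except $\epsilon_i$, and let $r(h)$ collect the terms
of the sum that do not involve $\epsilon_i$. Then
\begin{align*}
2\,\Ex_{\epsilon_i}\sup_{h\in\G}\big\{r(h)+\epsilon_i\psi_{\xi_i}(h(X_i))\big\}
&\le\sup_{h,k\in\G}\big\{r(h)+r(k)+\Lambda|h(X_i)-k(X_i)|\big\}\\
&=2\,\Ex_{\epsilon_i}\sup_{h\in\G}\big\{r(h)+\epsilon_i\Lambda h(X_i)\big\},
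\end{align*}
where the equality uses the symmetry between $h$ and $k$. Doing this for each
$i$ in turn, and then enlarging $\G$ to $\cH$, we get from \eqref{eq:sym}
$$\Ex\,\exc(\fh)\le\Lambda\,\Ex\sup_{h\in\cH}\frac1n\sum_{i=1}^n
\Big[2\epsilon_ih(X_i)-\frac c{3M+2cK}\,h(X_i)^2\Big].$$
The supremum is nonnegative because $0\in\cH$. Since $c\le1$, we have
$\Lambda\le2M+K(2+c)/2$ and $3M+2cK\le\max\{4M,8cK\}\le c/c'$. The theorem
follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dev}}]
Let $R(Z,\epsilon)$ denote the supremum in the statement. Fix a sample $Z$ that
satisfies \eqref{eq:iso} and $\exc(\fh)>4u$. Corollary~\ref{cor:det} gives an
$h\in\cH$ with
$$(\emp-\En)[\xi h]>\tfrac83u+2Q,\qquad\text{where }
Q=\ct\,(\emp h^2+2\En h^2).$$
Consider the nonnegative function of $Z'$
$$N=\big|(\emp'-\En)[\xi h]\big|+\ct\,(\emp+\emp')h^2.$$
The mean of its first term is at most the standard deviation of $\emp'[\xi h]$,
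and hence at most
$$\sqrt{\frac{\sigma^2\,\En h^2}n}\le\frac{\sigma^2}{4\ct n}+\ct\,\En h^2
\le\frac u3+\ct\,\En h^2.$$
So $N$ has mean at most $u/3+Q$. By Markov's inequality, $N\le\frac23u+2Q$ with
probability at least $1/2$ over $Z'$. On this event, the center
\eqref{eq:center} for $a=\xi h$ and $b=\ct h^2$ is at least
$$\tfrac12\big\{(\emp-\En)[\xi h]-N\big\}>u.$$
A symmetric random variable is at least its center with probability at least
$1/2$, so Lemma~\ref{lem:couple} gives
$\Prob\big(R(\Zt,\epsilon)>u\mid Z\big)\ge1/4$.

The samples $Z$ that we have considered have probability at least
$\Prob(\exc(\fh)>4u)-\delta$. Integrating over them,
\[
\Prob\big(R(Z,\epsilon)>u\big)=\Prob\big(R(\Zt,\epsilon)>u\big)
\ge\tfrac14\big(\Prob(\exc(\fh)>4u)-\delta\big).\qedhere
\]
\end{proof}

\end{document}
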